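\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tP}{\widetilde{P}os}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{Approximating Nonnegative Polynomials with Few Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the number of vertices of a polytope that approximates the standard base of the cone of nonnegative degree $2d$ forms in $n$ variables. For fixed $d\geq 2$ and a fixed approximation ratio $\rho>1$, we show that the optimal number is $\exp(\Theta(n^{2d}))$. When $\rho$ varies, at least $\exp(\Omega(n^{2d}/\rho^2))$ vertices are needed. The main tool is a dimension free inequality for the coefficients of a nonnegative form, which we prove by evaluating the form at a nonlinear perturbation of a Gaussian vector. The quartic case closes two gaps in quantum information theory. Detecting all robustly entangled states on $\CC^q\otimes\CC^q$ takes $\exp(\Theta(q^4))$ positive maps on $q\times q$ matrices, and the separability threshold for random induced states on this space is $\Theta(q^3)$.
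\end{abstract}

\maketitle

\section{Introduction}

We write $P_{n,2d}$ for the space of real forms of degree $2d$ in $n\geq2$ variables, and $Pos_{n,2d}$ for the cone of its nonnegative elements. For $d\geq2$ this cone is computationally intractable, so one would like to replace it by a polyhedral cone. There are two ways to measure the size of the replacement. Its facets are the tests that a form has to pass. Its extreme rays are the forms from which all certificates of nonnegativity are assembled. Erg\"ur \cite{ergur} showed that a constant ratio approximation needs exponentially many facets in terms of $n$. In this paper we determine the order of the exponent for extreme rays.

We follow the normalization of \cite{ergur}. Let $\sigma$ be the uniform probability measure on $S^{n-1}$, let $r=(x_1^2+\ldots+x_n^2)^d$, and set
$$ \tP_{n,2d}:=\Big\{f\in Pos_{n,2d}:\int f\,d\sigma=1\Big\}. $$
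This is a convex body of dimension $D:=\binom{n+2d-1}{2d}-1$. For $\rho>1$, we call a polytope $K$ a \emph{$\rho$-approximation} if
$$ \tP_{n,2d}-r\subseteq K\subseteq\rho\,(\tP_{n,2d}-r). $$
The degree is fixed throughout. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. In particular, $cn^{2d}\le D\le Cn^{2d}$.

\begin{ex}(Quadratic Forms)
For $d=1$ the body $\tP_{n,2}$ is a base of the cone of positive semidefinite matrices. Its dimension is of order $n^2$, but its extreme points are squares of linear forms and depend on fewer than $n$ parameters. Accordingly, $\exp(O(n))$ vertices suffice for any fixed ratio \cite{AS,fawzi}.
\end{ex}

One may hope for a similar saving in higher degrees. It would suffice that, up to a constant ratio, the cone is generated by squares together with some other families of forms that have few parameters. Our first theorem rules this out.

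\begin{thm}\label{intro1}
Let $d\geq2$, $n\geq2$ and $\rho>1$. Every $\rho$-approximation has at least
$$ \exp\big(c\,n^{2d}/\rho^2\big) $$
vertices. In the other direction, there is a $\rho$-approximation with at most $(6\rho/(\rho-1))^D$ vertices, and there is a $Cn^d$-approximation with at most $Cn^{2d}\log n$ vertices.
\end{thm}

For fixed $\rho$ the optimal number of vertices is therefore $\exp(\Theta(D))$, as it is for the Euclidean ball. With polynomially many vertices, the best possible ratio is $n^d$ up to a factor of order $\sqrt{\log n}$. We do not know whether the lower bound is sharp between these two regimes.

The closest earlier result is due to Aubrun and Szarek \cite{AS}. They consider Hermitian biquadratic forms on $\CC^q\times\CC^q$, where the dimension is about $q^4$, and obtain the lower bound $\exp(cq^3/\log q)$ from Dvoretzky's theorem. For $\tP_{n,2d}$ and fixed $\rho$, Blekherman's volume estimate \cite{blekherman} and the usual bound on Gaussian maxima give $\exp(\Omega(n^{2d-1}))$. These arguments lose a factor in the exponent because the body is far from round: its volume radius is of order $n^{-1/2}$, while it has points at constant $L_2(\sigma)$ distance from $r$. Lower bounds on extended formulations, such as \cite{fawzi,GHR,LRS}, cannot recover this factor, since evaluations on a fine net of the sphere give an approximation with only $\exp(O(n\log n))$ facets.

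We show that the distant points are of little use. Equip $P_{n,2d}$ with the inner product $\langle f,h\rangle=\int fh\,d\sigma$, and let $g$ be a standard Gaussian vector in the subspace $U$ of mean zero forms. The Gaussian width of a set $K$ is $w(K):=\E\sup_{f\in K}\langle g,f\rangle$.

\begin{thm}\label{intro2}
Let $d\geq2$, and let $K\subseteq\tP_{n,2d}$ be a polytope with $N\geq2$ vertices. Then
$$ w(K)\leq C\,n^{\frac{d-1}{2}}(\log N)^{\frac14},\qquad
\left(\frac{\vol_D K}{\vol_D\tP_{n,2d}}\right)^{\frac1D}\leq C\left(\frac{\log N}{n^{2d}}\right)^{\frac14}. $$
Moreover, $cn^{d-\frac12}\leq w(\tP_{n,2d})\leq Cn^{d-\frac12}$.
\end{thm}

Both theorems come from one inequality, and we need some tensor notation to state it. Set $k=2d$ and $[k]=\{1,\ldots,k\}$. Tensors carry the entrywise inner product, and $\abs{T}$ denotes the corresponding Euclidean norm. For $f\in P_{n,2d}$, let $A_f$ be the symmetric tensor with $f(x)=\langle A_f,x^{\otimes k}\rangle$.

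A tensor $T\in(\R^n)^{\otimes k}$ and a set $I\subseteq[k]$ define a matrix $T_I$, called a flattening. Its columns are labeled by the indices in the positions $I$, and its rows by the remaining indices. We write $\norm{T}_I$ for the operator norm of $T_I$, and we put
$$ \beta(T):=\max\{\norm{T}_I: 2\leq\abs{I}\leq k-2\}. $$

\begin{thm}\label{intro3}
Let $d\geq2$, and let $X$ be a standard Gaussian vector in $\R^n$. For every $f\in Pos_{n,2d}$ and every $T\in(\R^n)^{\otimes 2d}$,
$$ \abs{\langle A_f,T\rangle}\leq C\sqrt{\abs{T}\,\beta(T)}\;\E f(X). $$
Consequently, if $p\in P_{n,2d}$ satisfies $\abs{A_p}\beta(A_p)\leq c$, then $r+p$ is a sum of $2d$-th powers of real linear forms.
\end{thm}

If $\beta(A_p)$ is replaced by the larger quantity $\abs{A_p}$, the last statement becomes the analog for forms of the separable ball of Gurvits and Barnum \cite{GB}. In a typical direction $\beta(A_p)$ is of order $\abs{A_p}/n$, so Theorem \ref{intro3} reaches farther by a factor of order $\sqrt n$.

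The quartic case has consequences for entanglement. A \emph{state} on $\CC^q\otimes\CC^q$ is a positive semidefinite matrix of trace one. It is \emph{separable} if it is a convex combination of states $xx^*\otimes yy^*$, and \emph{entangled} otherwise. Following \cite{AS}, a state $\tau$ is \emph{robustly entangled} if $\frac12(\tau+\I/q^2)$ is entangled. A linear map $\Phi$ on $q\times q$ matrices is \emph{positive} if it preserves positive semidefiniteness. It \emph{detects} $\tau$ if $(\Phi\otimes\mathrm{id})(\tau)$ is not positive semidefinite.

A \emph{random induced state} is the partial trace over $\CC^s$ of a uniformly random pure state on $\CC^q\otimes\CC^q\otimes\CC^s$. Aubrun, Szarek and Ye \cite{ASY} proved that it passes from being entangled to being separable at a sharp threshold $s=s_0(q)$, and that $cq^3\leq s_0(q)\leq Cq^3\log^2q$. We are not aware of earlier improvements on this estimate or on the bound of \cite{AS}.

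\begin{thm}\label{intro4}
There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $q$.
\begin{enumerate}
\item The least number of positive maps on $q\times q$ matrices that together detect all robustly entangled states lies between $\exp(cq^4)$ and $\exp(Cq^4)$.
\item The separability threshold satisfies $cq^3\leq s_0(q)\leq Cq^3$.
\end{enumerate}
\end{thm}

The new parts are the lower bound in (1) and the upper bound in (2).

The second section collects standard facts on Gaussian vectors. The third section contains the proof of Theorem \ref{intro3}. In the fourth section we derive Theorem \ref{intro2} and the lower bound in Theorem \ref{intro1}, and in the fifth we construct the two approximation polytopes. The last section proves Theorem \ref{intro4}.

\section{Gaussian Maxima and Cumulants}

We begin with three classical estimates, which can be found in \cite{ABMB}. Here $g$ and $g'$ are standard Gaussian vectors in Euclidean spaces. First,
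\begin{equation}\label{max}
\E\max_{i\leq N}\abs{\langle g,a_i\rangle}\leq\sqrt{2\log(2N)}\,\max_{i\le N}\abs{a_i}.
\end{equation}
Second, the Sudakov--Fernique inequality states that if two bounded families satisfy $\abs{a_i-a_j}\leq\abs{b_i-b_j}$ for all $i,j$, then $\E\sup_i\langle g,a_i\rangle\leq\E\sup_i\langle g',b_i\rangle$. Third, an $a\times b$ matrix with independent standard Gaussian entries has expected operator norm at most $\sqrt a+\sqrt b$. Applying this to each flattening of a standard Gaussian tensor $G\in(\R^n)^{\otimes 2d}$, $d\geq2$, gives
\begin{equation}\label{beta}
\E\,\beta(G)\leq Cn^{d-1}.
\end{equation}

For a form $h$ we write $\norm{h}_2$ for its norm in $L_2(\sigma)$, and $\norm{h}_\infty$ for the maximum of $\abs h$ on the sphere.

\begin{lem}\label{sup}
Let $h$ be a centered Gaussian random element of $P_{n,2d}$ with $\E h(v)^2\leq s^2$ for all $v\in S^{n-1}$. Then $\E\norm{h}_\infty\leq Cs\sqrt n$.
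\end{lem}

\begin{proof}
By Bernstein's inequality on great circles, $h$ is $2d\norm{h}_\infty$-Lipschitz in the geodesic metric. So $\norm h_\infty$ is at most twice the maximum of $\abs h$ on a $\frac1{4d}$-net. There is such a net with at most $C^n$ points, and \eqref{max} applies.
\end{proof}

Now let $F$ be a polynomial of degree at most $k$ on a Euclidean space, and let $X$ be a standard Gaussian vector in that space. We define the symmetric tensors $F_j:=\E\nabla^jF(X)$ for $0\leq j\leq k$. These are the Hermite coefficients of $F$, and Parseval's identity reads
\begin{equation}\label{parseval}
\E F(X)^2=\sum_{j=0}^k\frac{\abs{F_j}^2}{j!}.
\end{equation}

\begin{lem}\label{hermite}
If $F\geq0$, then $\abs{F_j}\leq3^k\sqrt{j!}\;\E F(X)$ for all $j$.
\end{lem}

\begin{proof}
For the Gaussian $L_p$ norms, hypercontractivity \cite{janson} gives $\norm F_{L_4}\leq3^{k/2}\norm F_{L_2}$. H\"older's inequality gives $\norm F_{L_2}^3\leq\norm F_{L_1}\norm F_{L_4}^2$. Hence $\norm F_{L_2}\leq3^k\norm F_{L_1}$, and we use \eqref{parseval}.
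\end{proof}

The cumulant tensors $\kappa_j$ of a random vector $Y$ with finite moments are the symmetric tensors defined by the identity of formal power series
$$ \log\E e^{\langle t,Y\rangle}=\sum_{j\geq1}\frac{\langle\kappa_j,t^{\otimes j}\rangle}{j!}. $$

\begin{lem}\label{edgeworth}
Suppose that $Y$ has mean zero and identity covariance. Then
$$ \E F(Y)=\E F(X)+\sum_{j=3}^k\frac1{j!}\sum_{\pi}\Big\langle F_j,\bigotimes_{b\in\pi}\kappa_{\abs b}\Big\rangle, $$
where $\pi$ runs over the partitions of $[j]$ into blocks of size at least three.
\end{lem}

\begin{proof}
We have $\E e^{\langle t,Y\rangle}=e^{\abs t^2/2}\exp(\sum_{j\geq3}\langle\kappa_j,t^{\otimes j}\rangle/j!)$. The $j$-th Hermite coefficient of $x\mapsto e^{\langle t,x\rangle}$ is $e^{\abs t^2/2}t^{\otimes j}$. Expanding the second exponential and comparing terms of degree $l$ in $t$ proves the claim for $F(x)=\langle t,x\rangle^l$. These polynomials, for $l\le k$, span all polynomials of degree at most $k$.
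\end{proof}

We will compute cumulants with the diagram formula, see \cite{LS,PT}.

\begin{thm}(Diagram Formula)\label{wick}
Let each of $\xi_1,\ldots,\xi_j$ be a product of variables from a centered jointly Gaussian family. A pairing of all the factors defines a multigraph on $\{\xi_1,\ldots,\xi_j\}$, with one edge for each pair. The joint cumulant of $\xi_1,\ldots,\xi_j$ is the sum, over the pairings whose multigraph is connected, of the product of the covariances of the pairs.
\end{thm}

\section{Coefficient Tensors of Nonnegative Polynomials}

In this section $k=2d\geq4$. Our plan is to build a random vector whose $k$-th cumulant contains a prescribed tensor $T$, and then to use that a nonnegative polynomial has nonnegative expectation at this vector. Adjusting cumulants by a polynomial perturbation of a Gaussian goes back to Cornish and Fisher \cite{CF}. Estimating cumulants through contractions is familiar from limit theorems on Wiener chaos \cite{PT}. What we need is an estimate that keeps all unwanted terms bounded even when $\abs T$ is large.

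We will use the following properties of flattenings:
$$ \norm T_I=\norm T_{[k]\setminus I}\leq\norm T_\emptyset=\abs T. $$
Also, applying an orthogonal projection in one position of $T$ does not increase any $\norm T_I$.

\begin{dfn}
A tensor $T\in(\R^n)^{\otimes k}$ is \emph{admissible} if $\abs T\beta(T)\leq1$ and $\norm T_{\{a\}}\leq1$ for $a=2,\ldots,k$.
\end{dfn}

There is no condition on $\norm T_{\{1\}}$. Since $\beta(T)\leq\abs T$, an admissible tensor has $\beta(T)\leq1$. Therefore
\begin{equation}\label{good}
\norm T_I\leq1\quad\text{for all }I\subseteq[k-1]\text{ other than }\emptyset\text{ and }\{1\}.
\end{equation}

\begin{lem}\label{split}
If $\abs T\beta(T)\leq1$, then $T$ is a sum of $k+1$ tensors, each of which is admissible after a permutation of its positions.
\end{lem}

\begin{proof}
For $a\in[k]$, let $\Pi_a$ be the orthogonal projection of $\R^n$ onto the span of the singular vectors of $T_{\{a\}}$ with singular value greater than $1$. Its rank is at most $\abs T^2$. We let $\Pi_a$ act in position $a$ and write
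$$ T=\prod_{b=1}^k(\I-\Pi_b)\,T+\sum_{a=1}^k\Pi_a\prod_{b<a}(\I-\Pi_b)\,T=:T^{(0)}+\sum_{a=1}^kT^{(a)}. $$
Every summand $S$ satisfies $\abs S\beta(S)\leq1$. By construction $\norm{T^{(0)}}_{\{b\}}\leq1$ for all $b$.

Now let $a,b\in[k]$ be distinct, and let $u$ be a unit vector placed in position $b$. Summing over an orthonormal basis $\{e\}$ of the range of $\Pi_a$, we get
$$ \big|T^{(a)}_{\{b\}}u\big|^2\leq\sum_e\abs{T_{\{a,b\}}(e\otimes u)}^2\leq\abs T^2\beta(T)^2\leq1. $$
So $T^{(a)}$ becomes admissible when position $a$ is moved to the front.
\end{proof}

\subsection{Diagrams}

A \emph{diagram} $\Gamma$ is a finite set of nodes, each having $k$ legs with the colors $1,\ldots,k$, together with a collection of disjoint pairs of legs called edges. An edge joins two legs of the same color on different nodes, and no edge has color $k$. Legs that belong to no edge are \emph{free}.

We place a copy of $T$ at every node and sum over one common index for each edge. The result is a tensor $T^\Gamma$ indexed by the free legs.

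Suppose that the nodes are ordered as $v_1,\ldots,v_m$, and let $I_t$ be the set of colors of the edges from $v_t$ to earlier nodes. Adding $v_t$ amounts to applying the matrix $T_{I_t}$, tensored with an identity, to the tensor of the earlier nodes. This shows that
\begin{equation}\label{order}
\abs{T^\Gamma}\leq\abs T\prod_{t=2}^m\norm T_{I_t}.
\end{equation}

\begin{lem}\label{diagram}
Let $T$ be admissible. Let $\Gamma$ be a connected diagram with at least two nodes and with $j$ free legs, where $3\leq j\leq k$. Then $\abs{T^\Gamma}\leq1$.
\end{lem}

\begin{proof}
Call the colors $2,\ldots,k-1$ good. Partition the nodes into the connected components of the graph of good edges. Let $\Gamma_1,\ldots,\Gamma_l$ be the diagrams induced on these components, including their internal edges of color $1$. The tensor $T^\Gamma$ is obtained by contracting the tensors $T^{\Gamma_i}$ with one another, so repeated use of the Cauchy--Schwarz inequality gives $\abs{T^\Gamma}\leq\prod_i\abs{T^{\Gamma_i}}$. It suffices to prove $\abs{T^{\Gamma_i}}\leq1$ for each $i$.

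\emph{The multigraph $\Gamma_i$ is not a tree.} Suppose that it is a tree with $m$ nodes. If $\Gamma_i=\Gamma$, then $m\geq2$ and $j=(k-2)m+2>k$, which is impossible.

Suppose then that $\Gamma_i\neq\Gamma$. No edge with a color in $\{2,\ldots,k\}$ leaves $\Gamma_i$. So the nodes of $\Gamma_i$ carry at least
$$ (k-1)m-2(m-1)=(k-3)m+2 $$
free legs of $\Gamma$. Every other node carries a free leg of color $k$. Since $j\leq k$ and $k\geq4$, this forces $m=1$ and leaves exactly one other node. These two nodes are joined only by an edge of color $1$. Then $j=2k-2>k$, which is again impossible.

\emph{Choice of an ordering.} Call an ordering of the nodes of $\Gamma_i$ good if $I_t$ contains a good color for every $t\geq2$. Since $\Gamma_i$ is connected by good edges, any initial segment with this property extends to a good ordering. We claim that some good ordering has $2\leq\abs{I_t}\leq k-2$ for at least one $t$.

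Assume first that two nodes of $\Gamma_i$ are joined by $\mu\geq2$ edges. If $\mu=k-1$, these nodes form all of $\Gamma$ and $j=2$, which is excluded. Hence $\mu\leq k-2$. At least one of these edges is good, so we can start the ordering with these two nodes.

Assume next that $\Gamma_i$ has no multiple edges, and take any good ordering. As $\Gamma_i$ is not a tree, some node $v$ has at least two earlier neighbors. Move $v$ to the place immediately after the second of them. Now $v$ has exactly two edges to earlier nodes. Their colors differ, so one of them is good. No other node loses an earlier neighbor, so the ordering is still good. This proves the claim.

For this ordering, all factors $\norm T_{I_t}$ in \eqref{order} are at most $1$ by \eqref{good}, and one of them is at most $\beta(T)$. Thus $\abs{T^{\Gamma_i}}\leq\abs T\beta(T)\leq1$.
\end{proof}

\subsection{A Perturbed Gaussian Vector}

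Let $T$ be admissible, and let $X^{(1)},\ldots,X^{(k)}$ be independent standard Gaussian vectors in $\R^n$. We define a random vector $Z\in\R^n$ by
$$ Z_i:=\sum_{i_1,\ldots,i_{k-1}}T_{i_1\ldots i_{k-1}i}\,X^{(1)}_{i_1}\cdots X^{(k-1)}_{i_{k-1}}. $$
It has mean zero and is uncorrelated with every $X^{(a)}$. Its covariance matrix $\Sigma$ has operator norm $\norm T_{\{k\}}^2\leq1$. Therefore
$$ Y:=\big(X^{(1)},\ldots,X^{(k-1)},\,Z+(\I-\Sigma)^{1/2}X^{(k)}\big)\in\R^{kn} $$
is well defined, and it has mean zero and identity covariance.

Let $\widehat T\in(\R^{kn})^{\otimes k}$ be the copy of $T$ whose $a$-th position lies in the $a$-th summand of $\R^{kn}=\R^n\oplus\cdots\oplus\R^n$. Let $S(T)$ be the sum of the $k!$ tensors obtained by permuting the positions of $\widehat T$.

\begin{lem}\label{cumulants}
The cumulants of $Y$ satisfy $\abs{\kappa_j}\leq C$ for $3\leq j<k$, and $\abs{\kappa_k-S(T)}\leq C$.
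\end{lem}

\begin{proof}
Adding an independent Gaussian vector does not change cumulants of order at least three. So we may work with $(X^{(1)},\ldots,X^{(k-1)},Z)$. Then $\kappa_j$ consists of $k^j$ blocks, and each block is the joint cumulant of $j$ arguments taken from this list.

We apply Theorem \ref{wick} to one block, giving the coordinates of $X^{(a)}$ the color $a$. Only pairs of the same color contribute, so no pair lies inside one copy of $Z$. Since $j\geq3$, a connected pairing cannot match two of the arguments of the form $X^{(a)}$ with each other.

Hence every contributing pairing defines a connected diagram $\Gamma$ whose nodes are the copies of $Z$. Its free legs are the legs of color $k$ and the legs matched with arguments $X^{(a)}$, so there are exactly $j$ of them. The contribution of the pairing is $T^\Gamma$, with its indices in the order of the arguments.

Diagrams with one node occur only for $j=k$, and together they give $S(T)$. Every other contribution has norm at most $1$ by Lemma \ref{diagram}. The number of blocks and pairings depends only on $k$.
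\end{proof}

\begin{proof}[Proof of Theorem \ref{intro3}]
We may assume $\E f(X)=1$, and by homogeneity we may assume $\abs T\beta(T)=1$. Since $A_f$ is symmetric, Lemma \ref{split} reduces the inequality to showing $\abs{\langle A_f,T\rangle}\leq C$ for admissible $T$.

Consider the nonnegative polynomial
$$ F(x^{(1)},\ldots,x^{(k)}):=f\left(\frac{x^{(1)}+\ldots+x^{(k)}}{\sqrt k}\right) $$
on $\R^{kn}$. Its Gaussian mean is $1$, so $\abs{F_j}\leq C$ by Lemma \ref{hermite}. We expand $\E F(Y)$ by Lemma \ref{edgeworth}. The cumulant $\kappa_k$ appears only for $j=k$ and the partition with one block. So Lemma \ref{cumulants} gives
$$ 0\leq\E F(Y)\leq C+\frac1{k!}\langle F_k,S(T)\rangle=C+\langle F_k,\widehat T\rangle=C+\frac{k!}{k^{k/2}}\langle A_f,T\rangle. $$
The tensor $-T$ is also admissible, and the inequality follows.

For the last statement, recall that the sums of $2d$-th powers of linear forms make up a closed cone, which is dual to $Pos_{n,2d}$ under the pairing $\langle A_f,A_p\rangle$ \cite{reznick}. We have $\E X^{\otimes 2d}=(2d-1)!!\,A_r$. Thus every nonnegative $f$ satisfies
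$$ \langle A_f,A_r+A_p\rangle\geq\left(\frac1{(2d-1)!!}-C\sqrt{\abs{A_p}\beta(A_p)}\right)\E f(X). $$
The right side is nonnegative when $\abs{A_p}\beta(A_p)\leq c$.
\end{proof}

\section{Limits of Approximation with Few Vertices}

Counting vertices through the maximum of a random linear functional is a standard method, see \cite{barvinok,ergur}. Theorem \ref{intro3} allows us to improve on \eqref{max} when the vertices are nonnegative forms.

\begin{lem}\label{tensorwidth}
Let $d\geq2$, let $\mathcal F=\{f\in Pos_{n,2d}:\E f(X)=1\}$, and let $G$ be a standard Gaussian tensor in $(\R^n)^{\otimes 2d}$. For all $f_1,\ldots,f_N\in\mathcal F$,
$$ \E\max_{i\leq N}\abs{\langle G,A_{f_i}\rangle}\leq Cn^{\frac{d-1}2}(\log2N)^{\frac14}. $$
Moreover, $\E\sup_{f\in\mathcal F}\abs{\langle G,A_f\rangle}\leq Cn^{d-\frac12}$.
\end{lem}

\begin{proof}
Let $s>0$. By Theorem \ref{intro3}, for $f\in\mathcal F$ and all $T$ we have
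$$ \langle A_f,T\rangle\leq Cs\abs T+Cs^{-1}\beta(T). $$
The right side is the support function of the Minkowski sum of a Euclidean ball and a ball of the norm dual to $\beta$. So $A_f$ belongs to this sum. That is, $A_{f_i}=R_i+S_i$, where $\abs{R_i}\leq Cs$ and $\abs{\langle S_i,T\rangle}\leq Cs^{-1}\beta(T)$ for all $T$. Now \eqref{max} and \eqref{beta} give
$$ \E\max_{i\leq N}\abs{\langle G,A_{f_i}\rangle}\leq Cs\sqrt{\log2N}+Cs^{-1}n^{d-1}. $$
We choose $s=n^{(d-1)/2}(\log2N)^{-1/4}$.

The second expectation is at most $C(\E\abs G\cdot\E\beta(G))^{1/2}$ by Theorem \ref{intro3}. We conclude with $\E\abs G\leq n^d$ and \eqref{beta}.
\end{proof}

Put $a_n:=\E\abs X^{2d}=n(n+2)\cdots(n+2d-2)$, so that $\E f(X)=a_n\int f\,d\sigma$ for $f\in P_{n,2d}$. For a subspace $E\subseteq P_{n,2d}$ that contains $r$, we write $\tP_E:=\tP_{n,2d}\cap E$. The next lemma follows the argument of \cite{blekherman}.

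\begin{lem}\label{lowerwidth}
If $r\in E$ and $\dim E=m+1\geq2$, then $w(\tP_E)\geq cm/\sqrt{nD}$.
\end{lem}

\begin{proof}
Let $h$ be the orthogonal projection of $g$ onto $E\cap U$. By rotation invariance $\E g(v)^2=D$ for all $v\in S^{n-1}$, and hence $\E h(v)^2\leq D$. Lemma \ref{sup} gives $\E\norm h_\infty\leq C\sqrt{nD}$. We also have $\E\norm h_2\geq\sqrt{m/2}$. The form $r+h/\norm h_\infty$ belongs to $\tP_E$, so by the Cauchy--Schwarz inequality
\[ w(\tP_E)\geq\E\frac{\norm h_2^2}{\norm h_\infty}\geq\frac{(\E\norm h_2)^2}{\E\norm h_\infty}\geq\frac{cm}{\sqrt{nD}}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro2}]
To a form $f$ we associate $F=f/a_n$. Since $\E\abs X^{4d}\geq a_n^2$, identity \eqref{parseval} gives
$$ \norm f_2^2=\frac{\E f(X)^2}{\E\abs X^{4d}}\leq\sum_{j=0}^{2d}\frac{\abs{F_j}^2}{j!}. $$
Only even $j$ contribute. We apply this to differences of forms and use the Sudakov--Fernique inequality. For every subset $K\subseteq\tP_{n,2d}$ we obtain
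\begin{equation}\label{SF}
w(K)\leq\sum_{j=0,2,\ldots,2d}\E\sup_{f\in K}\abs{\langle G_j,F_j\rangle},
\end{equation}
where $G_j$ is a standard Gaussian tensor of order $j$.

For $f\in K$ we have $F\in\mathcal F$ and $F_{2d}=(2d)!A_F$. So the term $j=2d$ is bounded by Lemma \ref{tensorwidth}. For $j\leq2d-2$ we use $\abs{F_j}\leq C$, which bounds the corresponding term by $C\,\E\abs{G_j}\leq Cn^{d-1}$. This proves $w(\tP_{n,2d})\leq Cn^{d-1/2}$. The matching lower bound is Lemma \ref{lowerwidth} with $m=D$.

If $K$ is a polytope with $N$ vertices, the terms with $j\leq2d-2$ are also at most $C\sqrt{\log N}$ by \eqref{max}. Hence they are bounded by the geometric mean of the two estimates, which is $Cn^{(d-1)/2}(\log N)^{1/4}$. This proves the bound on $w(K)$.

Finally, let $B_2$ be the Euclidean unit ball of $U$, and let $L=\{h\in U:\norm h_\infty\leq1\}$. Then $r+L\subseteq\tP_{n,2d}$, and
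$$ \left(\frac{\vol_DK}{\vol_DB_2}\right)^{\frac1D}\leq\frac{w(K)}{\E\norm g_2},\qquad
\left(\frac{\vol_DL}{\vol_DB_2}\right)^{\frac1D}\geq\frac{\E\norm g_2}{\E\norm g_\infty}. $$
The first estimate is Urysohn's inequality. The second follows from polar integration and Jensen's inequality. So the volume ratio in the theorem is at most $Cw(K)\sqrt{n/D}$, which gives the claim.
\end{proof}

We now obtain a vertex bound for sections of the cone. It has the optimal order whenever the ratio is fixed and the dimension of the section is proportional to $D$.

\begin{cor}\label{sections}
Let $d\geq2$, and let $E\subseteq P_{n,2d}$ be a subspace with $r\in E$ and $\dim E=m+1\geq2$. If a polytope $K$ with $N$ vertices satisfies $\tP_E-r\subseteq K\subseteq\rho(\tP_E-r)$, then
$$ \log N\geq c\left(\frac m{\rho D}\right)^4n^{2d}. $$
\end{cor}

\begin{proof}
The polytope $r+K/\rho$ lies in $\tP_{n,2d}$. By Lemma \ref{lowerwidth} and Theorem \ref{intro2},
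$$ \frac{cm}{\sqrt{nD}}\leq w(K)\leq C\rho\,n^{\frac{d-1}2}(\log N)^{\frac14}. $$
We rearrange and use $D\geq cn^{2d}$.
\end{proof}

\subsection{Large Ratios}

For the full cone we can improve $\rho^{-4}$ to $\rho^{-2}$ by restricting to fewer variables. Every $\rho$-approximation has the form $K=\rho\conv\{f_i-r:i\leq N\}$ with $f_i\in\tP_{n,2d}$. Conversely, a polytope of this form is a $\rho$-approximation if and only if
\begin{equation}\label{conic}
f+(\rho-1)r\in\cone\{f_1,\ldots,f_N\}\quad\text{for all }f\in\tP_{n,2d}.
\end{equation}
Indeed, integration over the sphere shows that the coefficients of such a conic combination sum to $\rho$.

\begin{proof}[Proof of the lower bound in Theorem \ref{intro1}]
Let $f_1,\ldots,f_N$ satisfy \eqref{conic}, and put $l=\lfloor n/(d\rho^{1/d})\rfloor$. If $l<2$, then $n^{2d}/\rho^2\leq(2d)^{2d}$ and the claim follows from $N\geq2$. So assume $l\geq2$.

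A form $f\in\tP_{l,2d}$, viewed as a form in $n$ variables, has mean $a_l/a_n\leq(dl/n)^d\leq1/\rho$ on $S^{n-1}$. By \eqref{conic},
$$ f+\varepsilon r\in\cone\{f_1,\ldots,f_N\},\qquad\varepsilon:=(\rho-1)a_l/a_n\leq1. $$
We set the last $n-l$ variables to zero, discard the $f_i$ that vanish identically, and normalize the others to have mean one on $S^{l-1}$. The resulting forms satisfy \eqref{conic} in $l$ variables with ratio $1+\varepsilon\leq2$. Corollary \ref{sections} for $E=P_{l,2d}$ gives $\log N\geq cl^{2d}$. Since $l\geq n/(2d\rho^{1/d})$, the proof is complete.
\end{proof}

\section{Two Approximation Polytopes}

Both constructions in this section use known ideas. The first is the usual volumetric argument.

\begin{lem}\label{net}
Let $L\subset\R^D$ be a convex body with centroid $0$, and let $0<\varepsilon<1$. There is a polytope $Q$ with at most $(6/\varepsilon)^D$ vertices such that $(1-\varepsilon)L\subseteq Q\subseteq L$.
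\end{lem}

\begin{proof}
Milman and Pajor \cite{MP} proved that $L_0=L\cap(-L)$ has volume at least $2^{-D}\vol L$. Take a maximal subset of $L$ that is $\varepsilon$-separated in the norm with unit ball $L_0$, and let $Q$ be its convex hull. The translates of $\frac\varepsilon2L_0$ by these points have disjoint interiors and lie in $(1+\frac\varepsilon2)L$. So there are at most $(2+4/\varepsilon)^D$ points. By maximality $L\subseteq Q+\varepsilon L$, and comparing support functions gives $(1-\varepsilon)L\subseteq Q$.
\end{proof}

By orthogonal invariance, the centroid of $\tP_{n,2d}$ is $r$. Lemma \ref{net} with $\varepsilon=1-1/\rho$ yields the $\rho$-approximation $K=\rho Q$ promised in Theorem \ref{intro1}.

The second construction is a discrete version of scaled diagonal dominance, which was brought to polynomial optimization by Ahmadi and Majumdar \cite{AM}. It completes the proof of Theorem \ref{intro1}.

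\begin{lem}
There is a $Cn^d$-approximation with at most $Cn^{2d}\log n$ vertices.
\end{lem}

\begin{proof}
Let $f\in\tP_{n,2d}$. We view $A=A_f$ as a symmetric $n^d\times n^d$ matrix. With $z=x^{\otimes d}$ we have $f=z^{\top}Az$ and $r=\abs z^2$. By Lemma \ref{hermite}, $\abs A\leq\lambda$ for a number $\lambda=Cn^d$ that does not depend on $f$.

The matrix $M=(\abs{A_{ab}})$ has operator norm at most $\lambda$. Let $\mathbf 1$ be the all ones vector, and put $v=\sum_{j\geq0}(M/2\lambda)^j\mathbf 1$. Then $1\leq v_a\leq2n^{d/2}$, and $Mv\leq2\lambda v$ coordinatewise. Rounding each $v_a$ down to a power of two gives a vector $u$ with $Mu\leq4\lambda u$. Now
$$ f+4\lambda r=\sum_{a,b}\frac{\abs{A_{ab}}}{2u_au_b}\big(u_bz_a+\operatorname{sign}(A_{ab})u_az_b\big)^2+\sum_a\left(4\lambda-\frac{(Mu)_a}{u_a}\right)z_a^2. $$
So \eqref{conic} holds with $\rho=1+4\lambda$ for the normalized nonzero forms among $z_a^2$ and $(z_a\pm2^jz_b)^2$, where $j$ is an integer with $\abs j\leq\log_2(2n^{d/2})$.
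\end{proof}

\section{Entanglement Detection and Random States}

In this section $d=2$, so all constants are absolute. A Hermitian matrix $W$ on $\CC^q\otimes\CC^q$ defines the real quartic form
$$ f_W(x,y):=\langle x\otimes y,W(x\otimes y)\rangle $$
on $\CC^q\oplus\CC^q=\R^{4q}$. Let $\mathcal W$ be the set of all $W$ with $f_W\geq0$ and $\Tr W=1$. By convex duality, a state $\tau$ is separable if and only if $\Tr(W\tau)\geq0$ for all $W\in\mathcal W$.

Let $H$ be a standard Gaussian vector in the space of traceless Hermitian matrices on $\CC^q\otimes\CC^q$, with the inner product $\Tr(WW')$.

\begin{lem}\label{witness}
For all $W_1,\ldots,W_N\in\mathcal W$ we have
$$ \E\max_{i\leq N}\abs{\Tr(HW_i)}\leq C\sqrt q\,(\log2N)^{\frac14}. $$
Moreover, $\E\sup_{W\in\mathcal W}\abs{\Tr(HW)}\leq Cq^{3/2}$.
\end{lem}

\begin{proof}
The passage from real coordinates to $(x,\bar x,y,\bar y)/\sqrt2$ is a unitary change of variables, so it preserves the Euclidean norm of the coefficient tensor. In the new variables $f_W$ is a sum of distinct squarefree monomials, whose coefficients are the entries of $4W$. Therefore $\abs{A_{f_W}}^2=\frac{16}{24}\Tr W^2$, and $W\mapsto A_{f_W}$ is a multiple of an isometry. We also have $\E f_W(X)=4\Tr W$.

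Lemma \ref{tensorwidth} with $n=4q$ now gives both bounds for a standard Gaussian Hermitian matrix. By Jensen's inequality, passing to its traceless part does not increase the expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intro4}(1)]
The set $\mathcal W$ is a convex body in the hyperplane $\Tr W=1$. It is invariant under conjugation by tensor products of unitaries, so its centroid is $\I/q^2$. By Lemma \ref{net} there are at most $12^{q^4}$ matrices $W_i\in\mathcal W$ whose convex hull contains $\frac12(\mathcal W+\I/q^2)$. Every robustly entangled state $\tau$ then has $\Tr(W_i\tau)<0$ for some $i$. By the Choi--Jamio{\l}kowski correspondence \cite{ABMB}, there is a positive map $\Phi_i$ with
$$ \Tr(W_i\tau)=\langle\Omega,(\Phi_i\otimes\mathrm{id})(\tau)\Omega\rangle\quad\text{for all }\tau,\qquad\Omega=\sum_ae_a\otimes e_a. $$
This proves the upper bound.

For the lower bound, suppose that $\Phi_1,\ldots,\Phi_N$ detect all robustly entangled states, and let $\Phi_0$ be the identity map. By positivity, every value of $\Phi_i$ is supported on the range of $\Phi_i(\I)$. We restrict to this range and multiply on both sides by $\Phi_i(\I)^{-1/2}$. This does not change which states are detected. So we may assume that $\Phi_i$ takes values in matrices of size $q_i\leq q$, and that $\Phi_i(\I)=\I$.

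For a unit vector $\psi\in\CC^{q_i}\otimes\CC^q$, define $W_{i,\psi}$ by
$$ \Tr(W_{i,\psi}M)=\langle\psi,(\Phi_i\otimes\mathrm{id})(M)\psi\rangle\quad\text{for all }M. $$
Then $W_{i,\psi}\in\mathcal W$. The operator norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the unit sphere. Here there is such a net with at most $9^{2q^2}$ points. Lemma \ref{witness} therefore gives
$$ \E\max_{0\leq i\leq N}\norm{(\Phi_i\otimes\mathrm{id})(H)}_{op}\leq C\sqrt q\,(\log N+q^2)^{\frac14}. $$
Next, Lemma \ref{sup} applied to $f_H$ gives $\E\max_{\abs x=\abs y=1}\abs{f_H(x,y)}\leq C\sqrt q$. Also, $\Tr H^2$ is a chi-square variable with $q^4-1$ degrees of freedom. By the inequalities of Markov and Chebyshev, for large $q$ some value of $H$ satisfies $\Tr H^2\geq q^4/2$ together with
$$ \max_i\norm{(\Phi_i\otimes\mathrm{id})(H)}_{op}\leq\Lambda,\qquad\max_{\abs x=\abs y=1}f_H(x,y)\leq\lambda, $$
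where $\Lambda=C\sqrt q\,(\log N+q^2)^{1/4}$ and $\lambda=C\sqrt q$.

Put $\tau=(\I+H/\Lambda)/q^2$. Then $(\Phi_i\otimes\mathrm{id})(\tau)$ is positive semidefinite for all $i$. For $i=0$ this says that $\tau$ is a state, and for $i\geq1$ it says that $\tau$ is not detected. Hence $(\I+H/(2\Lambda))/q^2$ is separable. The matrix $\lambda\I-H$ is nonnegative on product vectors, so
$$ 0\leq\Tr\left((\lambda\I-H)\Big(\I+\frac H{2\Lambda}\Big)\right)=\lambda q^2-\frac{\Tr H^2}{2\Lambda}. $$
This gives $\Lambda\geq q^2/(4\lambda)\geq cq^{3/2}$. Therefore $\log N+q^2\geq cq^4$, which proves the lower bound for large $q$.
\end{proof}

We end with the separability threshold. Let $\norm{\cdot}_{\mathcal S}$ be the gauge of the set of separable states, translated so that $\I/q^2$ is the origin. We recall the result of Aubrun, Szarek and Ye.

\begin{thm}[\cite{ASY}]
Define $s_0(q):=(\E\norm H_{\mathcal S}/q^2)^2$. Then $cq^3\leq s_0(q)\leq Cq^3\log^2q$. For fixed $\varepsilon>0$ and $q\to\infty$, the probability that a random induced state is separable tends to $0$ if $s\leq(1-\varepsilon)s_0(q)$, and tends to $1$ if $s\geq(1+\varepsilon)s_0(q)$.
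\end{thm}

\begin{proof}[Proof of Theorem \ref{intro4}(2)]
For $t>0$, the matrix $\I/q^2+H/t$ is a separable state if and only if $1/q^2+\Tr(HW)/t\geq0$ for all $W\in\mathcal W$. Hence
$$ \norm H_{\mathcal S}=q^2\sup_{W\in\mathcal W}\big(-\Tr(HW)\big). $$
The second bound in Lemma \ref{witness} gives $s_0(q)\leq Cq^3$. The lower bound is that of \cite{ASY}.
\end{proof}

\begin{rem}
The logarithms in \cite{ASY} come from a general estimate that relates the mean width of a convex body to that of its polar. Theorem \ref{intro3} bounds the width of $\mathcal W$ directly, so that estimate is not needed here.
\end{rem}

\end{document}
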